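# The Exact Gain of Ordering in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner chooses the order in which it predicts the labels of a dataset. Kontonis, Ma and Tzamos asked whether an efficient learner can approach the optimal gain from this choice, and which activations make the gain large. We answer both questions for $n\approx\alpha d$ Gaussian examples in $d\to\infty$ dimensions, for every monotone Lipschitz activation.

We show that the optimal loss over all adaptive learners is the value of an optimal stopping problem for one scalar Brownian motion. A linear-time learner comes within a factor $1+\epsilon$ of it.

We then study this value for realizable labels. Among activations with finitely many flat pieces, ordering helps unless the activation is affine. The gain is always $O(\ln\alpha)$. For ReLU, sigmoid, tanh and softplus it is asymptotic to an explicit constant times $\ln\alpha$.

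## 1 Introduction

An online learner predicts labels one at a time and pays for its errors. When the unlabeled examples are available in advance, it can also decide which one to face next. This is self-directed learning [GS94], a clean model for asking how much a curriculum [BLCW09] can achieve.

**Self-Directed Regression** We work in the following model.

**Definition 1.1** (Self-Directed Regression). *An activation is a nondecreasing, nonconstant, 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$. Draw independently $w\sim N(0,I_d)$, examples $x_1,\dots,x_n\sim N(0,I_d/d)$, and copies $\xi_1,\dots,\xi_n$ of a noise variable $\xi$. Either $\xi=0$ (the realizable case) or $\xi$ has a log-concave density. The labels are*
$$y_i=\sigma(w\cdot x_i+\xi_i).$$
*The learner knows the model and all the examples. In round $t$ it picks a new index $i_t$, predicts $y_{i_t}$, observes it, and pays the squared error. Its expected total loss is $\mathcal L(\mathcal A)$.*

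**Definition 1.2** (Gain from Ordering, after [KMT23]). *Let $\mathcal L^*=\inf_{\mathcal A}\mathcal L(\mathcal A)$, and let $\mathcal L^{\rm rand}$ be the least loss achievable in uniformly random order. Set $\mathcal G(\mathcal A)=\mathcal L^{\rm rand}/\mathcal L(\mathcal A)$ and $\mathcal G^*=\mathcal L^{\rm rand}/\mathcal L^*$.*

**Structured Datasets** Kontonis, Ma and Tzamos [KMT23] proved that the optimal gain is hard to approximate on arbitrary datasets, and then turned to spherical data. For linear regression they obtained an $O(\log d)$-approximation. For ReLU regression with a warm start they obtained a gain of roughly $\min\{d,(n^{2/d}+\log n)/\log d\}$, with no matching upper bound. They left open other activations, noise, and the question of which properties of an activation produce a gain.

When $n=\mathrm{poly}(d)$ and the warm start has a fixed angle, these guarantees are only constants. They do not say whether ordering helps at all on datasets of that size.

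*What exactly is the optimal gain for a given activation, and can an efficient learner attain it?*

### 1.1 Our Results and Techniques

The answer involves a standard Brownian motion $(B_m)_{m\ge0}$ and the scalar label $Y=\sigma(B_1+\xi)$. Think of $m\in[0,1]$ as the fraction of $w$ that has been learned, and of $B_m$ as the current estimate of $w\cdot x$ for one example. Define
$$V(m,z)=\operatorname{Var}(Y\mid B_m=z),\qquad R(m,z)=\frac{\operatorname{Var}\big(\mathbf E[B_1\mid Y,B_m]\;\big|\;B_m=z\big)}{1-m}.$$
Thus $V$ is the price of predicting a label, and $R$, defined for $m<1$, is the fraction of the remaining uncertainty that the label removes. Put $r(m)=\mathbf E R(m,B_m)$ and $m^*=\sup\{m<1:m<\alpha r(m)\}$.

**Definition 1.3** (The Stopping Problem). *For a randomized stopping time $\tau\le1$ of $B$, let*
$$\mathrm{cost}(\tau)=\alpha\,\mathbf E V(\tau,B_\tau),\qquad A_\tau(m)=\alpha\,\mathbf E[R(m,B_m);\tau\le m].$$
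*Call $\tau$ admissible if $\tau\le m^*$ and $A_\tau(m)\ge m$ for all $m<m^*$. Let $\mathrm{OPT}(\alpha)$ be the infimum of the cost over admissible $\tau$.*

*Let $\tau_0\le m^*$ be independent of $B$, with $\Pr(\tau_0\le m)=m/(\alpha r(m))$ for $m<m^*$. Set $\mathrm{RAND}(\alpha)=\mathrm{cost}(\tau_0)$ and $\Gamma(\alpha)=\mathrm{RAND}(\alpha)/\mathrm{OPT}(\alpha)$.*

This is a linear program in the law of $(\tau,B_\tau)$, and it does not depend on $d$.

**Theorem 1.4** (The Exact Gain). *Let $d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. Then*
$$\mathcal L^*/d\to\mathrm{OPT}(\alpha),\qquad \mathcal L^{\rm rand}/d\to\mathrm{RAND}(\alpha),\qquad \mathcal G^*\to\Gamma(\alpha).$$
*For every $\epsilon>0$, there is a learner that uses $O(1)$ batches and $O(nd)$ time and has $\mathcal G(\mathcal A)\ge(1-\epsilon)\mathcal G^*$ for all large $d$.*

The hidden constants depend on $\sigma,\xi,\alpha,\epsilon$. So do finitely many functions of $O(1)$ variables, whose evaluation we count as one operation. The lower bound holds for computationally unbounded learners.

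Our next result shows that linear regression is exceptional. A *flat piece* of $\sigma$ is a maximal nondegenerate interval on which $\sigma$ is constant.

**Theorem 1.5** (When Ordering Helps). *Suppose the labels are realizable and $\sigma$ has finitely many flat pieces. For every $\alpha>0$, we have $\Gamma(\alpha)>1$ if and only if $\sigma$ is not affine.*

For large datasets the gain is governed by the best price per unit of information,
$$q(a)=\min_{|z|\le a}\frac{V(0,z)}{R(0,z)},\qquad c_\sigma=\int_0^\infty a\,q(a)\,da\in(0,\infty].$$

**Theorem 1.6** (The Logarithmic Law). *Suppose the labels are realizable. Then $\mathrm{RAND}(\alpha)$ equals a constant $\rho_\sigma$ for all large $\alpha$, and $\Gamma(\alpha)=O(\ln\alpha)$. If moreover $\sigma$ has finitely many flat pieces and $\sigma'(h)\le Ce^{ch}$ almost everywhere for some $C,c>0$, then $c_\sigma<\infty$ and*
$$\Gamma(\alpha)\sim(\rho_\sigma/c_\sigma)\ln\alpha\qquad(\alpha\to\infty).$$

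The last statement covers ReLU, sigmoid, tanh and softplus, with no warm start. For the last three we also show that taking the easiest examples first is asymptotically optimal for every $\alpha$ (Proposition 4.4).

The main difficulty is the lower bound, since an adaptively ordered sample is far from independent. We first show that, along all $n!$ orders at once, almost every $w\cdot x_i$ has a nearly Gaussian posterior when its turn comes. We then measure what remains to be learned by the information in a fictitious Gaussian observation of $w$. Each label reduces this information by an amount computable in the scalar model. A Legendre transform turns this into an equation that every learner obeys, which is the constraint of Definition 1.3. Finally, a theorem of Rost produces the stopping time.

For the upper bound we design a message-passing iteration whose scores behave like samples of a Brownian path. We apply a nearly optimal stopping rule to each example.

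### 1.2 Related Work

The closest work is [KMT23], whose lower bound for linear regression also takes a union bound over orders. Self-directed classification is studied in [GS94, DKTZ23]. Bayes-optimal errors of generalized linear models with independent samples were determined in [BKM+19]. Our formula for $\mathrm{RAND}$ is the integral of their learning curve.

Curricula and selection schedules have been analyzed or optimized for prescribed training dynamics [SMS22, CMM26]. For pool-based active learning, [CSZ19] derives bounds by the replica method and proposes message-passing heuristics, and [CL26] analyzes iterated empirical risk minimization. We know of no earlier exact characterization of the optimal cumulative loss over all adaptive orders for a nonlinear activation.

Several of our tools are borrowed. Gaussianity of typical projections goes back to Sudakov [Sud78]. Tracking information one sample at a time follows Reeves and Pfister [RP19], and the use of a side channel follows Mourrat's Hamilton–Jacobi approach [Mou21]. Our algorithm builds on generalized approximate message passing [Ran11]. Steering such iterations by stochastic control appears in [EMS21].

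## 2 Notation and Preliminaries

We write $W_p$ for Wasserstein distance and $\varphi,\Phi$ for the standard Gaussian density and distribution function. For random quantities, $o(1)$ means convergence to zero in probability.

**Regular Measures** A probability measure is *regular* if, on some affine subspace, its density is $e^{-\|w\|^2/2}$ times a log-concave function. We use the following standard facts [Caf00, SW14].

- A regular measure satisfies the Poincaré inequality with constant 1, so its covariance is at most $I$. Its 1-Lipschitz functions are 1-sub-Gaussian. Products of regular measures are regular, and their marginals are log-concave.
- A log-concave density on $\mathbb R$ with variance $v$ is at most $C/\sqrt v$, and its fourth central moment is at most $Cv^2$. Log-concave laws that converge weakly to a nondegenerate Gaussian converge in total variation.

For $w\sim\mu$ regular, let $Z_\lambda=\sqrt\lambda\,w+G$, with $G$ an independent standard Gaussian vector. The law of $w$ given $Z_\lambda$ is regular. Call its covariance $\Sigma_\lambda$, and put
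$$F_\mu(\lambda)=I(w;Z_\lambda)/d,\qquad M_\mu(\lambda)=\mathbf E\operatorname{tr}\Sigma_\lambda/d.$$
By [GSV05, Eld13],
$$F_\mu'=M_\mu/2,\qquad \tfrac{d}{d\lambda}\mathbf E\Sigma_\lambda=-\mathbf E\Sigma_\lambda^2,\qquad\text{and hence}\quad -M_\mu\le M_\mu'\le-M_\mu^2.\tag{1}$$

**Posteriors** Let $\mu_S$ be the law of $w$ given $(x_i,y_i)_{i\in S}$. A label confines $w\cdot x_i+\xi_i$ to a point or an interval, so $\mu_S$ is regular.

Let $\mathcal F_t$ be generated by the examples, the learner's random seed and the first $t$ observed labels. The event $\{i_1,\dots,i_t\}=S$ is determined by the examples, the seed and $(y_i)_{i\in S}$. On this event, the posterior $\mu_t$ given $\mathcal F_t$ is therefore $\mu_S$.

Write $\bar w_t$ for the mean of $\mu_t$, and $F_t,M_t$ for the associated functions. The *overlap* is $m_t=1-M_t(0)$. The *score* of the $t$-th example is $z_t=\bar w_{t-1}\cdot x_{i_t}$.

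**The Scalar Model** Let $\pi(m,z)=\mathbf E[Y\mid B_m=z]$ and $D=\partial_z\pi$. For $s\le m<1$ define
$$\bar R(m;s,z)=\mathbf E[R(m,B_m)\mid B_s=z],\qquad K(m;s,z)=I(Y;B_m\mid B_s=z).$$

**Lemma 2.1.**

*(a) $V$ is bounded and continuous. For $m<1$, the functions $R$ and $D$ are continuous with values in $(0,1]$, and $D^2\le VR/(1-m)$.*

*(b) As functions of $m$, $\bar R$ is nonincreasing and $\bar R/(1-m)$ is nondecreasing. In particular, $r$ is continuous and nonincreasing. Also, $\partial_mK=\bar R/(2(1-m))$.*

*(c) Every stopping time $\tau\le1$ satisfies*
$$\mathrm{cost}(\tau)=\alpha\,\mathbf EV(1,B_1)+\alpha\int_0^1\mathbf E[D(m,B_m)^2;\tau\le m]\,dm.\tag{2}$$

*Proof.* (a) The claims on $V$ hold because $\sigma$ is Lipschitz. Given $B_m=z$, we have $D=\mathbf E\sigma'(B_1+\xi)=\operatorname{Cov}(Y,B_1)/(1-m)$. This gives the claims on $D$. Cauchy–Schwarz gives the inequality, and so $R>0$.

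The quantity $(1-m)(1-R)$ is the least mean squared error for estimating $B_1$ from $Y$. If $B_1$ is truncated, this error is continuous in total variation of the joint law. The effect of truncation vanishes locally uniformly in $(m,z)$, so $R$ is continuous.

(b) Given $B_s$, observing $B_m$ is a Gaussian channel for $B_1$ with signal-to-noise ratio $\frac1{1-m}-\frac1{1-s}$. Let $\Theta=\operatorname{Var}(B_1\mid Y,B_m)/(1-m)$, which lies in $[0,1]$ by log-concavity. Then $\bar R=1-\mathbf E\Theta$, and (1) gives
$$\partial_m\bar R=-\frac{\mathbf E[\Theta(1-\Theta)]}{1-m}\in\Big[-\frac{\bar R}{1-m},\,0\Big].$$
For the last claim, apply (1) to both terms of $K=I(B_1;B_m)-I(B_1;B_m\mid Y)$, conditioning throughout on $B_s=z$.

(c) Apply Itô's isometry to $\pi(1,B_1)-\pi(\tau,B_\tau)=\int_\tau^1D\,dB$. $\square$

Every admissible $\tau$ has $\alpha\Pr(\tau\le m^*/2)\ge m^*/2$. Since $V$ is continuous and positive for $m<1$, it follows that $\mathrm{OPT}(\alpha)>0$.

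For a measure $\nu$ on $[0,1]\times\mathbb R$, put $\nu_m=\int_{s\le m}N(z,m-s)\,\nu(ds,dz)$. If $\nu$ is the law of $(\tau,B_\tau)$, then $\nu_m$ is the law of $B_m$ restricted to $\{\tau\le m\}$. We use Rost's characterization of stopping distributions by potentials, applied to the process $(m,B_m)$.

**Fact 2.2** ([Ros71]). *A probability measure $\nu$ on $[0,1]\times\mathbb R$ is the law of $(\tau,B_\tau)$ for a randomized stopping time $\tau$ if and only if $\nu_m\le N(0,m)$, as measures, for almost every $m>0$.*

## 3 Every Ordering is a Stopping Time

This section proves the lower bound and the random-order formula in Theorem 1.4. The first two statements below are proved in Appendix A.

For a regular $\mu$ with mean $\bar w$, put $\tilde w=\mathbf E[w\mid Z_\lambda]$, $v=M_\mu(0)$ and $u=M_\mu(\lambda)$. Define
$$\Delta_{\mu,\lambda}(x)=\mathbf E\,W_1\big(\mathrm{Law}((w-\tilde w)\cdot x\mid Z_\lambda),N(0,u)\big)+W_1\big(\mathrm{Law}((\tilde w-\bar w)\cdot x),N(0,v-u)\big).$$
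At $\lambda=0$, this is the distance from the law of $w\cdot x$ to $N(\bar w\cdot x,v)$.

**Lemma 3.1** (Typical Examples). *Fix $\lambda\ge0$ and $\epsilon>0$. Call $x$ typical for $\mu$ if $\Delta_{\mu,\lambda}(x)\le\epsilon$. With probability tending to 1, both of the following hold.*

1. *In every order, all but $\sqrt d$ examples are typical for the posterior given their predecessors.*
2. *For every $S$, all but $\sqrt d$ examples outside $S$ are typical for $\mu_S$.*

Let $T_m=\min\{t:m_t\ge m\}$, with $T_m=\infty$ if there is no such $t$.

**Proposition 3.2** (State Equation). *For every sequence of learners, uniformly in $t<t'\le n$,*
$$m_{t'}\ge m_t-o(1),\qquad |m_{t+1}-m_t|=o(1).\tag{3}$$
*Moreover, fix $m\in(0,1)$ and let $T=\min(T_m,n)$. Then*
$$\frac1d\sum_{t\le T}\bar R(m;m_{t-1},z_t)\le m+o(1),\tag{4}$$
*with equality up to $o(1)$ on the event $T_m\le n$.*

Thus the progress of any learner is determined by the scores of the examples it has chosen.

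**Corollary 3.3.** *In random order, $T_m/d\to m/r(m)$ for $0<m<m^*$. For every learner, $m_n\to m^*$. Both limits are in probability.*

*Proof.* In random order, condition only on the labeled examples seen so far. Then $z_t\sim N(0,\|\bar w_{t-1}\|^2/d)$. Doob's inequality for the conditional expectations of $\|w\|^2/d$ gives $\|\bar w_t\|^2/d=m_t+o(1)$ uniformly in $t$. Each summand in (4) therefore has conditional mean $r(m)+o(1)$. By Azuma's inequality, the left side of (4) is $(T/d)\,r(m)+o(1)$.

The function $m/r(m)$ is strictly increasing. If $m<m^*$, then $\alpha r(m)>m$. So (4) forces $T_m\le n$ with high probability, and then $T_m/d\to m/r(m)$. If $m>m^*$, then $\alpha r(m)<m$, which forces $T_m=\infty$ with high probability. By (3), $m_n\to m^*$. The final posterior does not depend on the order. $\square$

**Proposition 3.4.** *We have $\liminf\mathcal L^*/d\ge\mathrm{OPT}(\alpha)$ and $\mathcal L^{\rm rand}/d\to\mathrm{RAND}(\alpha)$.*

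*Proof.* Fix a sequence of learners, and let $\hat m_t=\max_{s\le t}m_s$. By (3), $\hat m_t=m_t+o(1)$ uniformly. Consider the expected empirical law of $(\hat m_{t-1},z_t)_{t\le n}$. These laws are tight, because Jensen's inequality gives
$$\mathbf E\sum_tz_t^2\le\mathbf E\sum_i(w\cdot x_i)^2=n.$$
Pass to any subsequence along which they converge, with limit $\nu$.

*The loss.* The conditional expected loss in round $t$ is at least $\operatorname{Var}(y_{i_t}\mid\mathcal F_{t-1})$, with equality for the posterior-mean prediction. This variance is at most $\|x_{i_t}\|^2+\operatorname{Var}\xi$.

Apply Lemma 3.1 with $\lambda=0$. With high probability all $\|x_i\|\le2$, so sub-Gaussian tails upgrade closeness in $W_1$ to closeness in $W_2$. In typical rounds the variance thus differs from $V(m_{t-1},z_t)$ by an amount that vanishes with $\epsilon$. Hence the loss of optimal predictions, divided by $d$, tends to $\alpha\int V\,d\nu$.

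*The stopping time.* Fix $m\in(0,1)$ that is not an atom of the first marginal of $\nu$, and let $T=\min(T_m,n)$. For $t\le n$, the event $t\le T$ is the same as $\hat m_{t-1}<m$. For bounded Lipschitz $\psi$,
$$\frac1n\,\mathbf E\sum_i\psi(w\cdot x_i)\to\int\psi\,dN(0,1).$$
In this sum, condition the term of $i_t$ on $\mathcal F_{t-1}$ when $t\le T$. Condition the remaining terms on $\mathcal F_T$. If any terms remain, then $m_T=m+o(1)$ by (3). The two parts of Lemma 3.1 now give
$$N(0,1)=(\nu_m+\rho)*N(0,1-m).$$
Here $\rho\ge0$ is a subsequential limit of the expected empirical measure of the remaining scores $\bar w_T\cdot x_i$, normalized by $n$. Tightness follows as above.

Taking Fourier transforms yields $\nu_m+\rho=N(0,m)$, so $\nu_m\le N(0,m)$. The same argument with $T=n$ gives $\nu_1=N(0,1)$, which handles $m\ge1$. By Fact 2.2, $\nu$ is the law of some $(\tau,B_\tau)$.

*Admissibility.* Corollary 3.3 and (3) give $\tau\le m^*$. They also give $T_m\le n$ with high probability when $m<m^*$. The function $\bar R(m;s,z)$ is bounded, and it is continuous on $s<m$. Taking expectations in (4) therefore gives $A_\tau(m)=m$ for non-atoms $m<m^*$. Right-continuity extends this to all $m<m^*$. Thus $\alpha\int V\,d\nu=\mathrm{cost}(\tau)\ge\mathrm{OPT}(\alpha)$.

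*Random order.* By Corollary 3.3, the first marginal of $\nu$ is the law of $\tau_0$. Given the past labeled examples, $z_t\sim N(0,m_{t-1}+o(1))$. So $\nu$ is the law of $(\tau_0,B_{\tau_0})$. $\square$

## 4 A $(1+\epsilon)$-Approximation in Linear Time

We first move the stopping rule to a grid and give it some slack.

**Lemma 4.1.** *For every $\epsilon>0$, there is a stopping time $\tau$ with values in a grid $0=s_0<\dots<s_N<1$ such that $\mathrm{cost}(\tau)\le\mathrm{OPT}(\alpha)+\epsilon$ and*
$$\frac{A_\tau(s_k)}{1-s_k}>\frac{s_{k+1}}{1-s_{k+1}}\qquad(k<N).\tag{5}$$
*Each event $\{\tau\le s_k\}$ is an open set with null boundary in the variables $(B_{s_1},\dots,B_{s_k},U)$, where $U$ is independent of $B$ and uniform on a cube.*

*Proof.* Start from a nearly optimal admissible time, and replace it by 0 with a small independent probability $\eta$. For $m<m^*$ we have $\alpha r(m)\ge m^*$, so now $A_\tau(m)\ge m+\eta(m^*-m)$.

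Cap $\tau$ at a value $s_N$ slightly below $m^*$, and round it up to a fine grid. This gives (5). By (2), the cost has increased by at most $\alpha(\eta+m^*-s_N)$.

The joint law of $\tau$ and the sampled path is reproduced by stopping at the first $k<N$ with $U_k<p_k(B_{s_1},\dots,B_{s_k})$, and at $s_N$ otherwise. Here $p_k$ is the conditional probability of stopping at $s_k$. Approximate each $p_k$ in $L^1$ by a continuous function. The cost changes arbitrarily little and the strict inequalities persist. $\square$

Let $X$ be the matrix with rows $x_i$, and let $h=Xw$. Consider the iteration
$$b^k=X^\top f_k-\sum_{j=1}^ke_{kj}\hat w^j,\qquad \hat w^{k+1}=g_k(b^0,\dots,b^k),\qquad \omega^{k+1}=X\hat w^{k+1}-\sum_{j=0}^kc_{kj}f_j,\tag{6}$$
where $f_k=f_k(h,\omega^1,\dots,\omega^k)$. The functions $f_k,g_k$ are Lipschitz and act coordinatewise. They may also depend on auxiliary i.i.d. row and column variables that have finite moments and are independent of $(X,w)$.

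**Fact 4.2** (State Evolution [BM11, JM13]; see [CMW20] for iterations with memory). *Let $W\sim N(0,1)$, and define scalar variables recursively as follows.*

- *The arguments $(H,\Omega^1,\Omega^2,\dots)$ of the $f_k$ are centered Gaussian and independent of the row variables. Their covariance is the Gram matrix of $(W,\hat W^1,\hat W^2,\dots)$.*
- *$\hat W^{k+1}=g_k(\gamma_0W+G^0,\dots,\gamma_kW+G^k)$, where $\gamma_k=\alpha\mathbf E\partial_hf_k$. The $G^k$ are centered Gaussian with covariances $\alpha\mathbf Ef_jf_k$, and are independent of $W$ and the column variables.*

*Take $e_{kj}=\alpha\mathbf E\partial_{\omega^j}f_k$ and $c_{kj}=\mathbf E\partial_{b^j}g_k$, and suppose both covariance matrices are nonsingular. Then the empirical law of the coordinates of $(h,\omega^1,\dots,\omega^N)$, jointly with the row variables, converges in $W_2$, in probability, to that of the scalar variables.*

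---

**Algorithm 1** OrderByStopping($X$)

Set $\omega^0=0$. Draw an independent copy $U_i$ of $U$ for each example.

**For** $k=0,\dots,N$:

1. Select each unlabeled example $i$ on which the rule of Lemma 4.1 stops at $s_k$, when it reads $(\omega_i^1,\dots,\omega_i^k,U_i)$ as $(B_{s_1},\dots,B_{s_k},U)$.
2. For each selected $i$, predict $\pi(s_k,\omega_i^k)$, clipped at a large constant, and receive $y_i$.
3. If $k<N$, compute $\omega^{k+1}$ by (6).

---

**Proposition 4.3.** *For suitable $f_k,g_k$, Algorithm 1 uses only labels that it has received, and $\limsup\mathcal L(\mathcal A)/d\le\mathrm{OPT}(\alpha)+2\epsilon$.*

*Proof.* In the scalar model, let
$$f_k^*=\mathbf 1\{\tau\le s_k\}\,\mathbf E[B_1-B_{s_k}\mid Y,B_{s_k}].$$
The Markov property gives
$$\alpha\mathbf E(f_k^*)^2=\alpha\mathbf E[(B_1-B_{s_k})f_k^*]=(1-s_k)A_\tau(s_k).$$
So by (5), the function $f=f_k^*$ satisfies
$$\frac{\big(\alpha\mathbf E[(B_1-B_{s_k})f]/(1-s_k)\big)^2}{\alpha\mathbf Ef^2}>\frac{s_{k+1}}{1-s_{k+1}}.\tag{7}$$

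Approximate $f_k^*$ in $L^2$ by a Lipschitz function of $(B_{s_1},\dots,B_{s_k},U,Y)$ that vanishes outside the open set $\{\tau\le s_k\}$. Add a tiny independent Gaussian, so that $(\mathbf Ef_jf_k)_{j,k}$ is nonsingular. The resulting $f_k$ still satisfies (7). It is Lipschitz in $h$ and $\xi$, and evaluating it requires only labels already received.

We choose linear maps $g_k$ inductively so that
$$\mathbf E\,W\hat W^j=s_j,\qquad\mathbf E\,\hat W^j\hat W^l=\min(s_j,s_l),\tag{8}$$
starting from $\hat W^0=0$. Suppose (8) holds up to index $k$. Then $(H,\Omega^1,\dots,\Omega^k)$ has the law of $(B_1,B_{s_1},\dots,B_{s_k})$. By Gaussian integration by parts, the left side of (7) is $\gamma_k^2/\operatorname{Var}G^k$.

Let $\tilde W$ be the conditional mean of $W$ given $(\gamma_jW+G^j)_{j\le k}$ and the auxiliary column Gaussians used so far. It is linear in these variables, and (7) gives $\tilde s:=\mathbf E\tilde W^2>s_{k+1}$. With a fresh standard Gaussian $G'$, set
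$$\hat W^{k+1}=\hat W^k+\theta(\tilde W-\hat W^k)+\sqrt{\theta(1-\theta)(\tilde s-s_k)}\;G',\qquad\theta=\frac{s_{k+1}-s_k}{\tilde s-s_k}.$$
Since $\mathbf E\tilde W\hat W^j=\mathbf EW\hat W^j=s_j$ for $j\le k$, direct expansion gives (8) for index $k+1$.

By Fact 4.2, the empirical law of the scores and labels converges to that of the scalar model. The stopping sets have null boundary. So the loss divided by $d$ tends in probability to a limit, which is within $\epsilon$ of $\mathrm{cost}(\tau)$ if the clipping level is large. The loss is at most $O(n)+2\sum_iy_i^2$, so the expectations converge too. $\square$

**Proof of Theorem 1.4** Combine Propositions 3.4 and 4.3 with $\mathrm{OPT}(\alpha)>0$. Each batch needs two matrix–vector products. $\square$

**Proposition 4.4** (Easiest Examples First). *Suppose the labels are realizable and $\sigma$ is strictly increasing. Suppose also that $\sigma$ is convex, or that $\sigma'$ is even and nonincreasing on $[0,\infty)$. Then Proposition 4.3 holds with a rule that, in every batch after the first, selects the remaining examples of smallest anticipated loss $V(s_k,\omega_i^k)$.*

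*Proof.* Here $R\equiv1$, so (5) depends only on the law of $\tau$. Let $\zeta=B$ in the first case and $\zeta=-|B|$ in the second. The transitions of $\zeta$ preserve stochastic order, and $D(m,B_m)$ is a nondecreasing function of $\zeta_m$. So is $V(m,B_m)=\int_m^1\mathbf E[D(s,B_s)^2\mid B_m]\,ds$.

Let $\tau'$ stop the same mass as $\tau$ at each grid time, choosing the paths with the lowest $\zeta$. By induction over the grid, the law of $\zeta_m$ on $\{\tau'>m\}$ stochastically dominates its law on $\{\tau>m\}$. By (2), $\mathrm{cost}(\tau')\le\mathrm{cost}(\tau)$. With strict thresholds, $\tau'$ has all the properties in Lemma 4.1. $\square$

## 5 Which Activations Gain from Ordering

By (2), a stopped path accumulates cost at rate $D^2$, while it contributes $R$ to the constraint. Ordering helps exactly when these two rates are not proportional. This criterion also covers noisy labels.

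**Proposition 5.1.** *We have $\Gamma(\alpha)=1$ if and only if $D(m,z)^2/R(m,z)$ is independent of $z$ for every $m\in(0,m^*)$.*

*Proof.* Suppose $D^2=c(m)R$ for these $m$. By (2), an admissible $\tau$ costs a constant plus $\int_0^{m^*}c(m)A_\tau(m)\,dm$. Since $A_{\tau_0}(m)=m$, the time $\tau_0$ is optimal.

Now suppose the ratio is nonconstant at some $m_0\in(0,m^*)$. Then a smooth compactly supported $\psi_0$ satisfies
$$\int R(m_0,z)\psi_0(z)\,dz>0>\int D(m_0,z)^2\psi_0(z)\,dz.$$
By continuity, both inequalities hold on an interval around $m_0$ inside $(0,m^*)$. Let $\chi\ge0$ be a smooth bump supported in that interval, and put $\psi(m,z)=\chi(m)\psi_0(z)$.

Let $\nu$ be the law of $(\tau_0,B_{\tau_0})$, and define
$$\nu'=\nu+\epsilon\,(\partial_m-\tfrac12\partial_z^2)\psi\;dm\,dz.$$
This measure has mass 1. Duhamel's formula gives $\nu'_m=\nu_m+\epsilon\psi(m,z)\,dz$.

For $m\in(0,m^*)$ we have $\nu\ge\alpha^{-1}dm\,N(0,m)(dz)$, because $r\le1$ is nonincreasing. We also have $\nu_m=\Pr(\tau_0\le m)N(0,m)$ with $\Pr(\tau_0\le m)<1$. Hence $\nu'\ge0$ and $\nu_m'\le N(0,m)$ for small $\epsilon$.

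By Fact 2.2, $\nu'$ comes from a stopping time. The choice of $\psi$ makes it admissible and, by (2), strictly cheaper than $\tau_0$. $\square$

**Proof of Theorem 1.5** If $\sigma$ is affine, then $D$ and $R$ are constant, so $\Gamma(\alpha)=1$. Conversely, suppose $\Gamma(\alpha)=1$, and apply Proposition 5.1.

Case 1: $\sigma$ has no flat piece. Then $R\equiv1$, so a Gaussian convolution of $\sigma'$ is constant. Hence $\sigma$ is affine.

Case 2: $\sigma$ has a flat piece. Conditioning on $B_m=z$, we have
$$(1-m)(1-R)=\sum_J\Pr(B_1\in J)\operatorname{Var}(B_1\mid B_1\in J),$$
where $J$ ranges over the finitely many flat pieces. So $R$ is real-analytic in $m\in(0,1)$, as is $D$. The ratio $D^2/R$ is therefore independent of $z$ for all $m\in(0,1)$.

Let $m\to1$. At a point with $\sigma'(z)>0$, the ratio is at least $D^2\to\sigma'(z)^2$. At an interior point of a flat piece, it is at most $V/(1-m)\to0$, by Lemma 2.1(a). This is a contradiction. $\square$

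Theorem 1.6 is proved in Appendix B. The idea is that, at overlap $m$, enough examples are available with scores up to $\sqrt{2m\ln\alpha}$ in absolute value. Almost all of the loss is paid while $m$ is of order $1/\ln\alpha$. In that range, progress $dm$ costs $q(\sqrt{2m\ln\alpha})\,dm$.

**Remark 5.2.** *For the activations in the last part of Theorem 1.6, an efficient learner also achieves any prescribed constant gain when $d\ll n\le\mathrm{poly}(d)$. Run Algorithm 1 on $\alpha d$ examples, for a large constant $\alpha$. Except with exponentially small probability, at least $d$ of their labels reveal $w\cdot x_i$. These determine $w$, so the remaining examples cost nothing.*

## 6 Conclusion and Limitations

We determined the optimal gain from ordering for monotone Lipschitz activations, and approached it in linear time. Our model has Gaussian examples and a Gaussian target, where [KMT23] uses spherical ones. The constant in Theorem 1.6 is obtained by letting $d\to\infty$ before $\alpha\to\infty$.

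The proofs rely on log-concavity of the posterior. This can fail for non-monotone activations, or when noise is added after the activation. The optimal gain in those models remains open.

## A Missing Proofs from Section 3

Constants in this appendix may depend on $\lambda$, but not on $d$, $\mu$ or the learner.

### A.1 Typical Examples

*Proof of Lemma 3.1.* Let $U$ be a centered random vector with covariance at most $I$, and let $x\sim N(0,I/d)$. For 1-Lipschitz $\psi$, the map $x\mapsto\mathbf E_U\psi(U\cdot x)$ is 1-Lipschitz, so its variance is at most $1/d$. Its mean is $\mathbf E\psi(\|U\|g/\sqrt d)$, with $g\sim N(0,1)$. Truncating by second moments and using a finite net of functions $\psi$, we obtain
$$\mathbf E_xW_1\big(\mathrm{Law}(U\cdot x),N(0,s)\big)\le\mathbf E\big|\|U\|/\sqrt d-\sqrt s\big|+o(1),$$
uniformly in the law of $U$ and in $s\in[0,1]$.

Apply this to $w-\tilde w$ conditionally on $Z_\lambda$, and to $\tilde w-\bar w$. The Jacobian of $Z_\lambda\mapsto\tilde w$ is $\sqrt\lambda\,\Sigma_\lambda$, so both vectors are $O(1)$-Lipschitz functions of $(w,G)$. By the Poincaré inequality, their norms have variance $O(1)$. Their mean squared norms are $ud$ and $(v-u)d$. Hence $\mathbf E_x\Delta_{\mu,\lambda}(x)=o(1)$ uniformly in $\mu$.

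The function $\Delta_{\mu,\lambda}$ is 2-Lipschitz. So for large $d$, a fresh example is atypical with probability at most $e^{-cd}$, where $c=c(\epsilon)>0$.

In a fixed order, each example is independent of the earlier labeled examples. The probability of more than $\sqrt d$ atypical rounds is thus at most $2^ne^{-cd^{3/2}}$. A union bound over the $n!=e^{O(d\log d)}$ orders proves the first claim. For fixed $S$, the examples outside $S$ are independent of $\mu_S$ and of each other. A union bound over $S$ proves the second claim. $\square$

### A.2 The Information in One Label

The *information density* $\iota$ of a pair is the logarithm of the density of its joint law with respect to the product of its marginals. Its mean is the mutual information.

**Lemma A.1.** *Let $w\sim\mu$ be regular, fix $x$, and let $y=\sigma(w\cdot x+\xi)$.*

*(a) The information density of $(y,Z_\lambda)$ satisfies $\mathbf E\iota^2\le C$, uniformly in $x$.*

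*(b) Fix $v_0>0$. If $v\ge v_0$ and $\Delta_{\mu,\lambda}(x)\le\epsilon$, then $|I(y;Z_\lambda)-K(1-u;1-v,\bar w\cdot x)|$ tends to 0 with $\epsilon$, uniformly in $d,\mu,x$.*

*Proof.* (a) The bound $\Pr(\iota<-t)\le e^{-t}$ always holds, so only the positive part matters. The function $a\mapsto a(\ln a)_+^2$ is convex. By data processing, we may therefore replace $y$ by $h=w\cdot x$. If $h$ is constant there is nothing to prove. Otherwise, scale $x$ so that $\operatorname{Var}h=1$.

Let $f$ be the density of $h$, and let $s(Z_\lambda)=\operatorname{Var}(h\mid Z_\lambda)$. The bound on log-concave densities gives
$$\iota\le C-\tfrac12\ln s(Z_\lambda)-\ln f(h).$$
Chebyshev's inequality gives $\Pr(f(h)\le e^{-t})\le3e^{-t/2}$, which controls the last term.

For the middle term, differentiation gives
$$\nabla s=\sqrt\lambda\,\operatorname{Cov}\big((h-\mathbf E[h\mid Z_\lambda])^2,\;w\;\big|\;Z_\lambda\big).$$
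Since $\Sigma_\lambda\preceq I$, the fourth-moment bound yields $\|\nabla s\|\le Cs$. So $\ln s$ is an $O(1)$-Lipschitz function of $(w,G)$, and hence $O(1)$-sub-Gaussian. By (1), $e^{-\lambda}\le\mathbf Es\le1$. It follows that $|\mathbf E\ln s|\le C$ and $\mathbf E(\ln s)^2\le C$.

(b) Using auxiliary randomness $U$, couple $\tilde w\cdot x$ with a variable $z'\sim N(\bar w\cdot x,v-u)$, optimally for $W_1$. Thus $z'$ is a function of $(Z_\lambda,U)$. Given $(Z_\lambda,U)$, draw $h'\sim N(z',u)$ and set $y'=\sigma(h'+\xi)$. Then
$$I(y';Z_\lambda,U)=I(y';z')=K(1-u;1-v,\bar w\cdot x).$$

The conditional laws of $h$ and $h'$ are within $\epsilon$ in expected $W_1$ distance. They are log-concave, and $u\in[e^{-\lambda}v_0,1]$ by (1). So the law $P$ of $(y,Z_\lambda,U)$ and the law $P'$ of $(y',Z_\lambda,U)$ become uniformly close in total variation as $\epsilon\to0$. The same holds for the corresponding products of marginals, $Q$ and $Q'$.

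Both information densities have bounded second moment. For $P$ this is part (a). For $P'$ it follows by data processing from the Gaussian pair $(z',h')$, since $v/u\le e^\lambda$.

Let $\psi$ be the information density of $P$, clipped to $[-a,a]$. Then
$$\mathbf E_P\psi-\mathbf E_Qe^\psi+1\ge\mathrm{KL}(P\|Q)-C/a-e^{-a}.$$
The same expression under $(P',Q')$ is at most $\mathrm{KL}(P'\|Q')$, by the variational formula for relative entropy. For fixed $a$, the two expressions differ by an amount that vanishes with $\epsilon$. Exchange the roles of the two pairs, and then let $a\to\infty$. $\square$

### A.3 The State Equation

Let $I_t(\lambda)$ be the mutual information of $y_{i_t}$ and $Z_\lambda$ under the conditional law given $\mathcal F_{t-1}$. By Lemma A.1, $0\le I_t(\lambda)\le C$.

**Lemma A.2.** *For fixed $\lambda$, uniformly in $t\le n$,*
$$F_t(\lambda)=F_0(\lambda)-\frac1d\sum_{s\le t}I_s(\lambda)+o(1).$$

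*Proof.* Let $p_t$ be the density of $Z_\lambda$ given $\mathcal F_t$, and let $H_t$ be its entropy. Then $H_t$ and $d\,F_t(\lambda)$ differ by a constant. The process $N_t=H_t-H_0+\sum_{s\le t}I_s$ is a martingale.

The information density in round $s$ is $\iota_s=\ln(p_s(Z_\lambda)/p_{s-1}(Z_\lambda))$. So for $t\le t'$,
$$H_t-H_{t'}=\mathbf E\Big[\sum_{t<s\le t'}\iota_s+\big(\ln p_t(Z_\lambda)+H_t\big)\;\Big|\;\mathcal F_{t'}\Big].$$
The density $p_t$ has Poincaré constant at most $1+\lambda$. Its Fisher information is at most $d$, because it is a convolution with a standard Gaussian. Hence $\ln p_t(Z_\lambda)+H_t$ has $L^2$ norm $O(\sqrt d)$.

Together with Lemma A.1(a), this gives $\|N_{t'}-N_t\|_2\le C(t'-t+\sqrt d)$. Split the rounds into $O(\sqrt d)$ blocks of length at most $\sqrt d$. Orthogonality of martingale increments gives $\mathbf EN_n^2=O(d^{3/2})$. By Doob's inequality, $\max_t|N_t|/d=o(1)$. $\square$

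*Proof of Proposition 3.2.* By (1), each $M_t$ is 1-Lipschitz, so $|2F_t(\lambda)/\lambda-(1-m_t)|\le\lambda/2$. Lemma A.2 with arbitrarily small fixed $\lambda>0$, together with $0\le I_s\le C$, proves (3).

*An evolution equation.* Fix $m'\in[m,1)$, and let $\Lambda=1/(1-m')$. Write $K_s(\cdot)=K(\cdot\,;m_{s-1},z_s)$. For $s\le T$ and $\lambda\le\Lambda$ we have $M_{s-1}(\lambda)\ge e^{-\Lambda}(1-m)$. All arguments of $K_s$ below thus stay away from 1, where these functions are uniformly bounded and Lipschitz by Lemma 2.1(b).

Lemmas 3.1, A.1 and A.2 give
$$F_t(\lambda)=F_0(\lambda)-\frac1d\sum_{s\le t}K_s\big(1-M_{s-1}(\lambda)\big)+o(1)\qquad(t\le T).\tag{9}$$
Atypical rounds contribute only $O(d^{-1/2})$. Both sides are uniformly Lipschitz in $\lambda$, so a finite grid shows that (9) is uniform in $\lambda\le\Lambda$ as well.

*The Legendre transform.* Define
$$\Psi_t(m')=\max_{\lambda\ge0}\big\{F_t(\lambda)-\lambda(1-m')/2\big\}.$$
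By (1), the maximizer $\lambda_t$ is at most $\Lambda$ and satisfies $1-M_t(\lambda_t)=\max(m',m_t)$. For $t\le T$ this is $m'+o(1)$, by (3).

Fix a small $\delta>0$, and split $[0,T]$ into $O(1/\delta)$ blocks of length at most $\delta d$. By (9), with high probability the functions $F_s$ within a block differ by $O(\delta)$ on $[0,\Lambda]$. Their derivatives are Lipschitz, so the functions $M_s$ within a block differ by $O(\sqrt\delta)$.

For a block $[t,t']$, we have
$$F_{t'}(\lambda_t)-F_t(\lambda_t)\le\Psi_{t'}(m')-\Psi_t(m')\le F_{t'}(\lambda_{t'})-F_t(\lambda_{t'}).$$
For $\lambda\in\{\lambda_t,\lambda_{t'}\}$ and $t<s\le t'$, we have $1-M_{s-1}(\lambda)=m'+O(\sqrt\delta)$. So by (9), both bounds equal $-\frac1d\sum_{t<s\le t'}K_s(m')+O(\delta^{3/2})+o(1)$. Sum over the blocks, let $d\to\infty$, and then let $\delta\to0$. Since $F_0(\lambda)=\frac12\ln(1+\lambda)$, we obtain
$$\Psi_T(m')=-\tfrac12\big(\ln(1-m')+m'\big)-\frac1d\sum_{s\le T}K_s(m')+o(1).\tag{10}$$

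*Differentiation.* Let $A$ be the left side of (4). Subtract (10) at $m'=m$ from (10) at $m'=m+\eta$. By Lemma 2.1(b),
$$\Psi_T(m+\eta)-\Psi_T(m)=\frac{\eta\,(m-A)}{2(1-m)}+O(\eta^2)+o(1).$$
The left side is nonnegative. Since $\eta>0$ is arbitrary, $A\le m+o(1)$.

If $T_m\le n$, then $M_T(0)\le1-m$, and (1) gives $1/M_T(\lambda)\ge\frac1{1-m}+\lambda$. The maximizer $\lambda$ for $m+\eta$ is therefore $O(\eta)$. The left side is then at most $\lambda\eta/2=O(\eta^2)$. Hence $A=m+o(1)$ on this event. $\square$

## B Missing Proofs from Section 5

The labels are realizable throughout this appendix. We put $L=\ln\alpha$, and $o(1)$ now refers to $\alpha\to\infty$.

Let $E$ be the complement of the flat pieces. It has positive measure, because $\sigma$ is Lipschitz and nonconstant. When $B_1\in E$, the label determines $B_1$, so $\Theta=0$ in the proof of Lemma 2.1. Hence
$$R(m,z)\ge\Pr(B_1\in E\mid B_m=z),\qquad r(m)\ge\beta:=\Pr(B_1\in E)>0.\tag{11}$$
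For $\alpha\ge1/\beta$ we get $m^*=1$. Since $V(1,\cdot)=0$,
$$\mathrm{RAND}(\alpha)=\int_{[0,1)}\mathbf EV(m,B_m)\;d\big(m/r(m)\big)=:\rho_\sigma.$$

Fix $S>0$ and a large integer $J$. Let $\delta=S/J$ and $a_j=\sqrt{2j\delta}$. Note that $c_\sigma=\int_0^\infty q(\sqrt{2x})\,dx$.

### B.1 The Gain is at Most Logarithmic

**Lemma B.1.** *We have $\liminf_{\alpha\to\infty}L\cdot\mathrm{OPT}(\alpha)\ge c_\sigma$.*

*Proof.* Let $\mathcal E$ be the event that $\max_{m\le j\delta/L}|B_m|\le a_{j+1}$ for all $1\le j\le J$. The reflection principle gives $\alpha\Pr(\mathcal E^c)\le2J\alpha^{-1/J}=o(1/L)$.

For admissible $\tau$, put $\kappa_0=0$ and, for $j\ge1$,
$$\kappa_j=\alpha\mathbf E[R(\tau,B_\tau);\ \tau\le j\delta/L,\ \mathcal E].$$
Since $\bar R$ is nonincreasing, $\kappa_j\ge A_\tau(j\delta/L)-o(1/L)\ge(j\delta-o(1))/L$.

By continuity of $V/R$ at $m=0$,
$$\mathrm{cost}(\tau)\ge(1-o(1))\sum_{j=1}^Jq(a_{j+1})(\kappa_j-\kappa_{j-1})\ge\frac{1-o(1)}L\sum_{j=1}^J\delta\,q(a_{j+1}).$$
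The last step is summation by parts, using that $q$ is nonincreasing. Let $J\to\infty$ and then $S\to\infty$. $\square$

### B.2 A Matching Stopping Rule

**Lemma B.2.** *Let $\alpha\ge4/\beta$ and $0<m_-<m_+<1$. Suppose that for $m\in[m_-,m_+]$ there are measurably chosen intervals $\mathcal I_m$ and numbers $Q(m)$ such that*
$$V(m,z)\le(1-m)Q(m)R(m,z)\ \text{ on }\mathcal I_m,\qquad\alpha\mathbf E[R(m,B_m);B_m\in\mathcal I_m]\ge\frac2{1-m}.\tag{12}$$
*Then $\mathrm{OPT}(\alpha)\le\int_{m_-}^{m_+}Q(m)\,dm+(m_-+1-m_+)/\beta$.*

*Proof.* Choose among the following rules, independently of $B$.

- With probability $m_-/(\alpha\beta)$, stop at 0.
- With probability $1/(\alpha\beta)$, stop at $m_+$.
- With probability $1/2$, draw $\theta$ uniformly from $[0,1]$. If $\theta\in[m_-,m_+]$ and $B_\theta\in\mathcal I_\theta$, stop at $\theta$ with probability $p(\theta)$.

In all other cases, stop at 1. By (12), we can choose $p\le1$ so that
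$$\tfrac\alpha2\,p(\theta)\,\mathbf E[R(\theta,B_\theta);B_\theta\in\mathcal I_\theta]=\frac1{1-\theta}.$$

By (11), the first rule contributes at least $m_-$ to $A_\tau(m)$ for every $m$. The second contributes at least 1 for $m\ge m_+$. Since $\bar R/(1-m)$ is nondecreasing, for $m\in[m_-,m_+]$ the third contributes at least
$$(1-m)\int_{m_-}^m\frac{d\theta}{(1-\theta)^2}\ge m-m_-.$$
So $\tau$ is admissible. The cost bound follows from (12) and $V(m,z)\le1-m$. $\square$

*Proof of Theorem 1.6.* Lemma B.1 gives $\Gamma(\alpha)=O(\ln\alpha)$. Under the additional hypotheses, it remains to show that $c_\sigma<\infty$ and $\limsup L\cdot\mathrm{OPT}(\alpha)\le c_\sigma$. Take $S$ large, and apply Lemma B.2 with $m_-=2\delta/L$ and $m_+=1-L^{-2}$.

*Early times.* For $j\delta/L\le m<(j+1)\delta/L$, with $2\le j<J$, use a fixed nondegenerate interval inside $[-a_{j-1},a_{j-1}]$ on which $V(0,\cdot)/R(0,\cdot)\le(1+\delta)q(a_{j-1})$. The probability that $B_m$ lies in it is $\Omega(\alpha^{-1+1/J})$, and $R$ is bounded below there. So (12) holds with $Q(m)=(1+\delta+o(1))\,q(a_{j-1})$.

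*Later times.* For $S/L\le m\le m_+$, let $s=\sqrt{mL}\ge\sqrt S$. The density of $B_m$ on $[-s,s]$ is $\Omega(\alpha^{-1/2})$. We find an interval inside $[-s,s]$ with $Q(m)=O(s^{-4})$.

Case 1: $\sigma$ has a flat piece $(-\infty,b]$. Use the points $z=b-a\sqrt{1-m}$ with $s/4\le a\le s/2$. The label reveals whether $B_1>b$. So, with $g\sim N(0,1)$,
$$R\ge\frac{\varphi(a)^2}{\Phi(-a)}\ge a\varphi(a),\qquad V\le(1-m)\,\mathbf E(g-a)_+^2\le\frac{2(1-m)\varphi(a)}{a^3}.$$
Thus $Q=O(s^{-4})$ is valid. Also $R=\Omega(\alpha^{-1/8})$ and the interval has length at least $1/L$. Hence $\alpha\mathbf E[R;B_m\in\mathcal I_m]=\Omega(\alpha^{3/8}/L)\ge2L^2$, as (12) requires.

Case 2: $\sigma$ is strictly increasing on some half-line $(-\infty,b]$. Use $[-s,-s/2]$. There $R\ge1/2$ by (11), which gives the second condition of (12). The Gaussian Poincaré inequality and the bound on $\sigma'$ give $V=O((1-m)e^{-cs})$, which gives the first.

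These cases are exhaustive, since there are finitely many flat pieces. The same estimates at $m=0$, with $s$ a free parameter, give $q(s)=O(s^{-4})$. Hence $c_\sigma<\infty$.

The later times contribute $O\big(\int_{S/L}^1(mL)^{-2}dm\big)=O(1/(SL))$. Lemma B.2 therefore gives
$$\limsup_{\alpha\to\infty}L\cdot\mathrm{OPT}(\alpha)\le(1+\delta)\sum_{j=2}^{J-1}\delta\,q(a_{j-1})+O(1/S)+2\delta/\beta.$$
Let $J\to\infty$ and then $S\to\infty$. The right side tends to $c_\sigma$. $\square$
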